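# Temporal Conjunctive Queries with Rigid Concepts: Undecidable Rewritability and No Dichotomy unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal conjunctive queries (TCQs) apply the operators of linear temporal logic to conjunctive queries and are answered w.r.t. an atemporal ontology. Their worst-case data complexity is well understood. In applications, however, one wants to know whether a particular query is first-order rewritable, or at least tractable. Without the temporal operators, both questions are decidable even for $\mathcal{ALCHI}$, and every query is in P or coNP-complete.

We show that such a classification is impossible for TCQs with rigid concept names. This holds already for one fixed $\textit{DL-Lite}_{krom}$ ontology without roles, and for one fixed non-recursive $\mathcal{EL}$ ontology. From a Turing machine, we compute a TCQ that is first-order rewritable if the machine halts, and otherwise is coNP-complete and outside $\mathrm{AC}^0$. Hence first-order rewritability is undecidable. If $\mathrm P\ne\mathrm{NP}$, then tractability is undecidable as well, and some TCQ is neither in P nor coNP-hard. The results need no rigid roles and allow the data to use all names of the ontology and the query.

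## 1 Introduction

An ontology lets a query return answers that the data implies but does not state. Systems usually compute these answers by rewriting the ontology and the query into a first-order (FO) query, which a database engine then evaluates. With temporal data, this can fail for very simple ontologies. Suppose that a blood bank records which donors contribute to each day's batch, and that its ontology consists of
$$\top\sqsubseteq\mathsf{RhPos}\sqcup\mathsf{RhNeg},\qquad \mathsf{RhPos}\sqcap\mathsf{RhNeg}\sqsubseteq\bot .$$
Both concept names are *rigid*: a donor's blood group may be unknown, but it does not change. The *temporal conjunctive query* (TCQ)
$$\Diamond_P\big(\exists x.\,\mathsf{InBatch}(x)\land\mathsf{RhPos}(x)\big)$$
asks whether some past batch had a positive donor, and is easily rewritten. Now consider
$$\Diamond_P\big((\exists x.\,\mathsf{InBatch}(x)\land\mathsf{RhPos}(x))\land(\exists y.\,\mathsf{InBatch}(y)\land\mathsf{RhNeg}(y))\big),$$
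which asks whether some batch was mixed. Consistent data entails this TCQ exactly when a chain of shared batches connects a donor known to be positive with one known to be negative. This is graph reachability, so there is no FO rewriting.

One would like an algorithm that tells such queries apart, and a classification of the complexities that can occur. We show that there is no such algorithm and that, unless $\mathrm P=\mathrm{NP}$, even the division into tractable and coNP-complete queries is not exhaustive.

### 1.1 Related Work

TCQs were introduced by Baader, Borgwardt, and Lippmann [3]. Our starting point is the work of Borgwardt and Thost [7], who ask how far TCQ answering in the extended *DL-Lite* family is FO rewritable. They show that the data complexity is ALogTime-complete in the Horn fragments and coNP-complete from $\textit{DL-Lite}_{krom}$ up to $\mathcal{ALCHI}$, even with rigid roles. In $\mathcal{EL}$, it is P-complete without rigid names and coNP-complete with rigid concept names [6]. Rewritings for TCQs without negation are given in [5]. These results concern whole query languages and do not classify individual queries.

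In the atemporal case, such a classification exists. Unions of conjunctive queries (UCQs) under $\mathcal{ALCHI}$ ontologies correspond to the complement of the logic MMSNP [4, 11]. The dichotomy for constraint satisfaction [9, 20] therefore gives a P/coNP dichotomy, and both tractability and FO rewritability are decidable [12]. For ontology-mediated queries in propositional linear temporal logic (LTL), FO rewritability is also decidable [17].

Negative results are known for ontologies with functional roles or counting [4, 14, 19]. The closest temporal result is due to Artale, Gnatenko, Ryzhikov, and Zakharyaschev [2]. They show that membership in $\mathrm{AC}^0$ and, under complexity assumptions, in related classes is undecidable for linear monadic Datalog with $\Diamond$. Their queries are all in NL, and their proof applies temporal operators to formulas with free variables inside recursive rules. None of these means is available here. Our ontologies are atemporal, cannot count, and have no recursion through roles, and temporal operators apply only to sentences.

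We reuse several ideas. Imposing universal constraints through covering axioms and negated conjunctive queries is taken from [7]. Spreading a clause over consecutive time points, with rigid concepts carrying the truth values, follows [6]. Making malformed inputs trivial is customary in proofs that rule out a dichotomy [11, 19]. Section 6 adapts Impagliazzo's padding proof of Ladner's theorem [18]; see [1].

### 1.2 Contributions

We define two ontologies, $\mathcal O_{\mathrm{krom}}$ in $\textit{DL-Lite}_{krom}$ and $\mathcal O_{\mathrm{el}}$ in $\mathcal{EL}$, with rigid concept names but no rigid roles. For each of them, we prove the following.

1. From a Turing machine one can compute a TCQ that is FO rewritable if the machine halts, and otherwise is coNP-complete and not in $\mathrm{AC}^0$ (Theorem 5.1). Thus FO rewritability is undecidable, and so is tractability if $\mathrm P\neq\mathrm{NP}$.
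2. If $\mathrm P\ne\mathrm{NP}$, some TCQ is in coNP but is neither in P nor coNP-hard (Theorem 6.1).
3. Some TCQ can be answered in time $2^{2^{O(\sqrt{\log z})}}$ on data of size $z$ but, under the Exponential Time Hypothesis, not in time $2^{2^{o(\sqrt{\log z})}}$ (Theorem 6.2).

Every logic compared in [7], apart from the Horn fragments of *DL-Lite*, contains one of the two ontologies.

| Queries | FO rewritability | P/coNP dichotomy |
|---|---|---|
| atemporal UCQs, up to $\mathcal{ALCHI}$ | decidable [12] | holds [12] |
| propositional LTL | decidable [17] | all in $\mathrm{NC}^1$ [17] |
| **TCQs with rigid concept names, $\textit{DL-Lite}_{krom}$ or $\mathcal{EL}$** | **undecidable** | **fails unless P = NP** |

The difficulty is that a TCQ has little control over the shape of the data. Containment is even decidable for the role-free fragment that we use (Proposition 5.3). Our construction instead controls the *number of independent choices* that the data leaves to a model. We build a TCQ that has an easily recognized countermodel whenever the data leaves more than $2^{k+3}$ such choices, unless the data also contains a halting computation of a given machine on $k^2$ tape cells. The machine thus determines how many variables a satisfiability problem hidden in the data can have.

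Section 2 fixes notation. Section 3 contains the combinatorial core of the construction, and Section 4 transfers it to TCQs. Sections 5 and 6 derive the main results.

## 2 Preliminaries

### 2.1 Temporal Conjunctive Queries

We use the framework of [7]. The only concept inclusions we need have the forms $\top\sqsubseteq A\sqcup B$ and $A\sqcap B\sqsubseteq\bot$, which belong to $\textit{DL-Lite}_{krom}$, and $\exists R.B\sqsubseteq C$, which belongs to $\mathcal{EL}$. An *ABox* is a finite set of assertions $A(a)$ and $R(a,b)$. In *DL-Lite*, it may also contain their negations.

A *temporal knowledge base* (TKB) $\langle\mathcal O,\mathfrak A\rangle$ consists of an ontology and an ABox sequence $\mathfrak A=(\mathcal A_t)_{0\le t\le n}$. A model is a sequence $(\mathcal I_t)_{t\ge0}$ of models of $\mathcal O$ over one domain, with $\mathcal I_t\models\mathcal A_t$ for $t\le n$. All $\mathcal I_t$ must agree on the individual names and on the names declared *rigid*. The other names are *flexible*.

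A *TCQ* is built from Boolean conjunctive queries (CQs) using $\neg$, $\land$, and the LTL operators next, previous, until, and since. It is *entailed* if it holds at time $n$ in every model.

**Definition 2.1 (Entailment Problem, Rewritability).** $\mathsf{Ent}(\mathcal O,\Phi)$ is the set of ABox sequences $\mathfrak A$ over the concept and role names of $\mathcal O$ and $\Phi$ such that $\langle\mathcal O,\mathfrak A\rangle$ entails $\Phi$.

We view $\mathfrak A$ as a two-sorted structure. Its sorts are the ordered set $[0,n]$ and the individual names of $\mathfrak A$ and $\Phi$, where those of $\Phi$ are constants. Its relations list the positive and the negated assertions with their time points. The pair $(\mathcal O,\Phi)$ is *FO rewritable* if an FO sentence over these structures defines $\mathsf{Ent}(\mathcal O,\Phi)$.

Unlike [7], we do not require the names of $\Phi$ to occur in $\mathcal O$. This can always be arranged by adding tautologies. The size of $\mathfrak A$ is at least $n+1$. For circuit classes, relations are encoded by their truth tables, so FO rewritability implies membership in $\mathrm{AC}^0$.

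We use Kamp's theorem for finite words [10, 16]: every FO sentence over $<$ and unary predicates can be effectively translated into an LTL formula with only previous and since that holds at the last position of exactly the same nonempty finite words. We may therefore write TCQs as FO sentences over $([0,n],<)$ whose unary predicates are Boolean combinations of CQs.

### 2.2 Clocks

**Definition 2.2 (Clock).** A *clock* $\mathfrak C$ is a deterministic linear bounded automaton that is started on a blank tape. Its configurations on $\ell$ cells are words in $\Gamma^\ell$, for a finite alphabet $\Gamma$. The initial configuration is $\gamma_0\square^{\ell-1}$, and a configuration is halting if it contains a letter from a set $\Gamma_h\subseteq\Gamma$. A step applies a local rule
$$\delta\colon(\Gamma\cup\{\#\})\times\Gamma\times(\Gamma\cup\{\#\})\to\Gamma$$
to every letter and its two neighbors, with $\#$ at the ends.

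For $k\ge1$, let $T(k)\in\mathbb N\cup\{\infty\}$ be the largest running time of $\mathfrak C$ on $j^2$ cells, where $1\le j\le k$.

## 3 Forcing Computations by Thresholds

In this section, we consider words whose positions carry numbers. The numbers cannot be compared with each other. They can only be compared with six universally quantified thresholds, and only in a restricted way.

**Definition 3.1 (Threshold Condition).** A *data word* is a finite sequence of *records*. Each record $u$ has a letter from a finite alphabet and four *fields* $\mathsf{lo}(u),\mathsf{hi}(u),\mathsf{lo}'(u),\mathsf{hi}'(u)\in\mathbb N$.

A *threshold condition* $\chi(\theta_1,\dots,\theta_6)$ is an FO formula that quantifies over records. It may use their order, their letters, and the atoms $\theta_i<\theta_j$ freely. It may also use the atoms $f(u)\le\theta_j$ and $f(u)\ge\theta_j$ for fields $f$, but only positively. A data word *satisfies $\chi$ up to $N$* if $\chi$ holds for all integers $\theta_1,\dots,\theta_6\in[1,N]$.

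Thus, strict comparisons may occur in premises and weak comparisons in conclusions. A record $t$ *contains* $\theta$ if $\mathsf{lo}(t)<\theta<\mathsf{hi}(t)$. It *covers* $[\alpha,\beta]$ if $\mathsf{lo}(t)\le\alpha$ and $\mathsf{hi}(t)\ge\beta$.

Fix a clock $\mathfrak C$ and the alphabet $\Lambda=\{\mathsf{open},\mathsf{close},\mathsf{sheet},\mathsf{line}\}\cup\Gamma$. The condition $\chi_{\mathfrak C}$ is the conjunction of (A1)–(A5) below.

**(A1)** The sequence of letters belongs to $\big(\mathsf{open}\,(\mathsf{sheet}\,(\mathsf{line}\,\Gamma^+)^+)^+\cup\mathsf{close}\big)^*$.

This depends only on the first letter, the last letter, and the pairs of adjacent letters, so it is first-order.

The $\mathsf{open}$ and $\mathsf{close}$ records are *brackets*, and the records with letters in $\Gamma$ are *cells*. The *table* of an $\mathsf{open}$ record is the maximal bracket-free factor that follows it. It is divided into *sheets*, which are divided into *lines*. The *content* of a sheet is the word formed by its cells. A *list* is either the sequence of $\mathsf{line}$ records of one sheet or the sequence of cells of one line. We call its members *entries*. All these notions are FO definable from the order and the letters.

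**(A2)** In every table, the content of the first sheet is an initial configuration, and the content of the last sheet is halting.

**(A3)** Let $t$ be a cell, and let $t'$ be a cell in the next sheet of the same table. Suppose that both contain $\theta_1$ and that the $\mathsf{line}$ records of their lines both contain $\theta_2$. Then the letter of $t'$ results from applying $\delta$ at $t$ in the content of the sheet of $t$.

The remaining conditions force the tables to grow. For $\theta_1<\dots<\theta_5$, the two *options* $(W,V)$ are
$$([\theta_1,\theta_2],[\theta_3,\theta_4])\qquad\text{and}\qquad([\theta_4,\theta_5],[\theta_2,\theta_3]).$$
An $\mathsf{open}$ record $u$ and a later $\mathsf{close}$ record $v$ *realize* $(W,V)$ if both cover $W$ and $V\subseteq[\mathsf{lo}'(u),\mathsf{hi}'(u)]$. An entry *fits* $(u,W)$ if it covers $W$ and, in case it lies in the table of $u$, is the last entry of its list.

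**(A4)** If $\theta_1<\dots<\theta_5$, then some $u,v$ realize an option $(W,V)$ such that the first entry of every list between $u$ and $v$ fits $(u,W)$.

**(A5)** Let $\theta_1<\dots<\theta_5$, and let $u_0$ be an $\mathsf{open}$ record that contains $\theta_6$ and satisfies $\mathsf{lo}'(u_0)<\theta_1$ and $\theta_5<\mathsf{hi}'(u_0)$. Then some $u,v$ with $u_0<u$ realize an option $(W,V)$ such that

- (a) no $\mathsf{close}$ record in $(u_0,v]$ contains $\theta_6$, and
- (b) every entry between $u$ and $v$ that contains $\theta_6$ has a successor in its list, and this successor fits $(u,W)$.

Strict comparisons of fields occur only negatively here, and weak ones only positively. Hence $\chi_{\mathfrak C}$ is a threshold condition.

**Lemma 3.2.** *If a data word $w$ satisfies $\chi_{\mathfrak C}$ up to $2^{k+3}$, then $T(k)<|w|$.*

*Proof.* Put $g_i=7\cdot2^{k-i}-6$, so that $g_i=2g_{i+1}+6$ and $g_k=1$. Let $V_0=[1,1+g_0]\subseteq[1,2^{k+3}]$. For $i=1,\dots,k$, we construct an interval $V_i\subseteq V_{i-1}$ of length $g_i$, an integer $\mu_i\in V_{i-1}$, an $\mathsf{open}$ record $u_i$, and a later $\mathsf{close}$ record $v_i$ such that:

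1. $u_i$ and $v_i$ contain $\mu_i$, and $V_i\subseteq[\mathsf{lo}'(u_i),\mathsf{hi}'(u_i)]$;
2. $u_{i-1}<u_i<v_i<v_{i-1}$ if $i>1$;
3. every list between $u_i$ and $v_i$ has an $i$-th entry, which contains $\mu_i$, and every list in the table of $u_i$ has exactly $i$ entries.

Suppose that $V_i=[\alpha,\alpha+g_i]$ has been constructed, where $0\le i<k$. With $g=g_{i+1}$, choose
$$(\theta_1,\dots,\theta_5)=(\alpha+1,\ \alpha+3,\ \alpha+3+g,\ \alpha+3+2g,\ \alpha+5+2g).$$
These numbers lie strictly inside $V_i$. In both options, $W$ has length 2 and $V$ has length $g$.

If $i=0$, apply (A4). Otherwise, apply (A5) to $u_i$ with $\theta_6=\mu_i$. We obtain records $u_{i+1},v_{i+1}$ that realize an option $(W,V)$. Let $V_{i+1}=V$, and let $\mu_{i+1}$ be the midpoint of $W$. Every record that covers $W$ contains $\mu_{i+1}$. This gives Item 1 and, for $i=0$, also Item 3.

Let $i>0$. The record $v_i$ follows $u_i$ and contains $\mu_i$, so (A5a) gives $v_{i+1}<v_i$, which proves Item 2. Consequently, the $i$-th entry of every list between $u_{i+1}$ and $v_{i+1}$ contains $\mu_i$. Item 3 now follows from (A5b).

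Finally, let $j\le k$. By Items 2 and 3, every sheet in the table of $u_j$ has $j$ lines of $j$ cells, and the $i$-th entry of each list contains $\mu_i$ for all $i\le j$. Apply (A3) with $(\theta_1,\theta_2)=(\mu_p,\mu_q)$ for all $p,q\le j$. This shows that the content of each sheet after the first results from the previous one by a step of $\mathfrak C$. By (A2), the clock halts on $j^2$ cells in fewer than $|w|$ steps. $\square$

Conversely, the condition can be satisfied by short words. The reason for having two options is that they allow the second interval to be at least halved in every step.

**Lemma 3.3.** *Let $d\ge1$, $m=2^d$, and $T(d)<\infty$. In time polynomial in $m+T(d)$, one can compute a data word with fields in $[0,m]$ that satisfies $\chi_{\mathfrak C}$ up to $m$.*

*Proof.* A *dyadic interval* has the form $[a2^e,(a+1)2^e]\subseteq[0,m]$ with $a,e\in\mathbb N$. We define a tree in which every node has an *active interval* and every node except the root has a *layer*.

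The root has the active interval $[0,m]$. A node with active interval $[l,r]$ has two children for every dyadic interval $[l',r']\subsetneq[l,r]$. Both have the active interval $[l',r']$. One has the layer $[l,l']$ and the other has the layer $[r',r]$. A layer may be a single point.

The depth is at most $d$. A node is determined by its active interval together with a choice, for each of the $d$ possible lengths below $m$, of whether its path skips this length, uses it with a left layer, or uses it with a right layer. Hence there are at most $2m\cdot3^d\le2m^3$ nodes.

Consider a node of depth $j\ge1$ with layers $S_1,\dots,S_j$ along its path. These layers and its active interval have pairwise disjoint interiors. The word of this node consists of an $\mathsf{open}$ record, a table, the words of all children, and a $\mathsf{close}$ record, where:

- both brackets have $[\mathsf{lo},\mathsf{hi}]=S_j$;
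- in the $\mathsf{open}$ record, $[\mathsf{lo}',\mathsf{hi}']$ is the active interval;
- the table lists the computation of $\mathfrak C$ on $j^2$ cells, with $j$ lines of $j$ cells per sheet;
- the $i$-th entry of every list in the table has $[\mathsf{lo},\mathsf{hi}]=S_i$.

All other fields are 0. Let $w$ be the concatenation of the words of the root's children. It can be computed within the claimed time and satisfies (A1) and (A2). Two entries of one table that contain the same threshold have the same index in their lists, which gives (A3).

We claim that, whenever $\theta_1<\dots<\theta_5$ lie in the active interval $[l,r]$ of a node, the brackets of some child realize an option. Let $D$ be a minimal dyadic interval with $[\theta_2,\theta_4]\subseteq D\subseteq[l,r]$. Its length is at least 2, and by minimality its midpoint $\mu$ satisfies $\theta_2<\mu<\theta_4$. If $\mu\le\theta_3$, take the child whose active interval is the right half of $D$ and whose layer is $[l,\mu]$. It realizes the first option. Otherwise, take the left half of $D$ and the layer $[\mu,r]$, which realize the second option.

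Applied to the root, the claim yields (A4). For (A5), let $u_0$ belong to a node $\nu$ of depth $j$, so that $\theta_6$ lies in the interior of $S_j$. Let $u,v$ be the brackets of the child given by the claim.

Every $\mathsf{close}$ record in $(u_0,v]$ belongs to a proper descendant of $\nu$. Its layer lies in the active interval of $\nu$, which proves (a). An entry between $u$ and $v$ that contains $\theta_6$ is the $j$-th entry of its list. Its successor carries the layer of the chosen child, and is the last entry if the list belongs to that child's table. This proves (b). $\square$

## 4 From Threshold Conditions to TCQs

We now construct a TCQ with two kinds of countermodels. Those of the first kind exhibit a violation of $\chi_{\mathfrak C}$. Those of the second kind solve a propositional formula stored in the data. To treat both logics together, we first describe the construction in terms of *frames*.

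### 4.1 Frames

Extend $\Lambda$ to $\Lambda'$ by the four field names and the letters $\mathsf{pad},\mathsf{clause},\mathsf{lit}_0,\mathsf{lit}_1$. The *labels* are the *flags* $\mathsf{on}_i,\mathsf{off}_i$ for $i\in[1,12]$ and the *values* $\mathsf{val}_0,\mathsf{val}_1$. We call $\mathsf{on}_i$ and $\mathsf{off}_i$ *opposite*, and likewise the two values.

**Definition 4.1 (Frame).** A *frame* assigns to every time point $t\in[0,n]$ a letter in $\Lambda'$ and a finite set $\mathsf{Ind}(t)$ of *individuals*. It also assigns to every individual a set of *permitted* labels, such that:

- **(F1)** if a value is permitted, then so are all flags $\mathsf{off}_i$;
- **(F2)** if both values are permitted, then so are all labels.

An individual is *free* if both values are permitted, and *frozen* otherwise. A *labeling* gives each individual a set of permitted labels, no two of which are opposite. A *flag labeling* uses only flags, and a *value labeling* uses only values. A label *holds at $t$* if all individuals in $\mathsf{Ind}(t)$ have it.

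Time points with a letter in $\Lambda$ are called *heads*, and they play the role of records. For a head $u$ and a field $f$, the *block* $\mathsf{Bl}(u,f)$ consists of the time points with letter $f$ that lie after $u$ and before all later heads.

In negation normal form, $\neg\chi_{\mathfrak C}$ refers to fields only through positive occurrences of $f(u)<\theta_j$ and $f(u)>\theta_j$. We obtain the formula $\mathsf{Viol}(s_1,\dots,s_6)$ from it by restricting all quantifiers to heads and making the replacements
$$
\begin{aligned}
\theta_i<\theta_j&\ \leadsto\ s_i<s_j,\\
f(u)<\theta_j&\ \leadsto\ \forall t\in\mathsf{Bl}(u,f).\ \mathsf{off}_j(t),\\
f(u)>\theta_j&\ \leadsto\ \exists t\in\mathsf{Bl}(u,f).\ \mathsf{on}_{6+j}(t).
\end{aligned}
$$
We then define
$$\mathsf{Esc}(\bar s):=\mathsf{Viol}(\bar s)\land\bigwedge_{j=1}^6\Big(\mathsf{on}_j(s_j)\land\big(\forall t\le s_j.\ \mathsf{off}_{6+j}(t)\big)\land\exists t.\ \mathsf{on}_{6+j}(t)\Big),$$
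$$\mathsf{Sol}:=\forall t.\Big(\big(\mathsf{val}_0(t)\lor\mathsf{val}_1(t)\big)\land\big(\mathsf{clause}(t)\to\exists t'\in[t+1,t+3].\bigvee_{b\in\{0,1\}}(\mathsf{lit}_b(t')\land\mathsf{val}_b(t'))\big)\Big).$$
Both are FO formulas over $[0,n]$ in which labels occur only positively. A frame *escapes* if some flag labeling satisfies $\exists\bar s.\,\mathsf{Esc}(\bar s)$. It is *solvable* if some value labeling satisfies $\mathsf{Sol}$.

The *canonical labeling* for $\bar s$ is defined as follows, for all $j\in[1,6]$. An individual receives $\mathsf{on}_j$ if it belongs to $\mathsf{Ind}(s_j)$, and $\mathsf{off}_j$ otherwise. It receives $\mathsf{off}_{6+j}$ if it occurs at some $t\le s_j$, and $\mathsf{on}_{6+j}$ otherwise. All labels that are not permitted are then removed.

**Lemma 4.2.** *If some flag labeling satisfies $\mathsf{Esc}(\bar s)$, then so does the canonical labeling for $\bar s$. In particular, escaping is an FO-definable property of frames.*

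*Proof.* The given labeling puts $\mathsf{on}_j$ on $\mathsf{Ind}(s_j)$ and $\mathsf{off}_{6+j}$ on all individuals occurring up to $s_j$. These labels are therefore permitted, and they remain in the canonical labeling. The given labeling can put $\mathsf{off}_j$ and $\mathsf{on}_{6+j}$ only on the respective other individuals, and only where permitted. The canonical labeling has these labels in all such places. The first claim follows by positivity. The second holds because the canonical labeling is FO definable from $\bar s$. $\square$

### 4.2 The Ontologies and the Query

In both logics, a letter $\sigma\in\Lambda'$ is expressed by the CQ $\exists x.P_\sigma(x)$, where $P_\sigma$ is flexible.

**The Krom ontology.** With rigid names $A_i^0,A_i^1$, let
$$\mathcal O_{\mathrm{krom}}=\{\top\sqsubseteq A_i^0\sqcup A_i^1,\ \ A_i^0\sqcap A_i^1\sqsubseteq\bot\mid i\in[1,24]\}.$$
Every domain element thus has 24 rigid bits. We associate a property of bit vectors with each label:

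- $\mathsf{off}_i$: bits $2i-1$ and $2i$ agree;
- $\mathsf{on}_i$: these two bits differ;
- $\mathsf{val}_b$: all bits equal $b$.

As a TCQ, a label says that all instances of a flexible name $L$ have this property. This is a conjunction of negated CQs, for example
$$\mathsf{on}_i:=\bigwedge_{b\in\{0,1\}}\neg\exists x.\big(L(x)\land A^b_{2i-1}(x)\land A^b_{2i}(x)\big).$$
Given $\mathfrak A$, put $\mathsf{Ind}(t)=\{a\mid L(a)\in\mathcal A_t\}$. The positive and negated assertions about rigid names fix some bits of each individual. A label is permitted if the remaining bits can be chosen such that its property holds. Condition (F1) is clear. If both values are permitted, then no bit is fixed, which gives (F2).

**The $\mathcal{EL}$ ontology.** With rigid names $C_i$ and flexible names $B_i$ and $R$, let
$$\mathcal O_{\mathrm{el}}=\{\exists R.B_i\sqsubseteq C_i\mid i\in[1,14]\}.$$
Fix an individual name $c$, and abbreviate $\neg\exists x.(R(x,c)\land C_i(x))$ by $\mathsf{no}_i$. The labels are expressed by
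$$\mathsf{off}_i:=B_i(c),\qquad\mathsf{on}_i:=\mathsf{no}_i,\qquad\mathsf{val}_b:=B_{13+b}(c)\land\bigwedge_{i\ne13+b}\mathsf{no}_i .$$
Given $\mathfrak A$, put $\mathsf{Ind}(t)=\{a\mid R(a,c)\in\mathcal A_t\}$. We say that $a$ has the *mark* $i$ if some $\mathcal A_t$ contains $C_i(a)$, or contains both $R(a,a')$ and $B_i(a')$ for some $a'$. The flags $\mathsf{off}_i$ are always permitted. The flag $\mathsf{on}_i$ is permitted if $a$ does not have the mark $i$. The value $\mathsf{val}_b$ is permitted if $a$ has no mark other than $13+b$. Again, (F1) and (F2) hold.

**The query.** From now on, $\mathcal O$ is either of the two ontologies. We define $\Phi_{\mathfrak C}:=\neg\Psi$, where
$$\Psi:=(\text{at some time point no letter holds})\ \lor\ \Big((\text{at each time point exactly one letter holds})\land\big(\exists\bar s.\,\mathsf{Esc}(\bar s)\lor\mathsf{Sol}\big)\Big).$$
By Kamp's theorem, this is a TCQ that can be computed from $\mathfrak C$.

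A sequence $\mathfrak A$ is *proper* if $\langle\mathcal O,\mathfrak A\rangle$ is consistent and each $\mathcal A_t$ has positive assertions for exactly one of the names $P_\sigma$. A proper sequence determines a frame, as described above.

**Lemma 4.3.** *Properness, the frame of a proper sequence, and entailment of $\Phi_{\mathfrak C}$ on improper sequences are FO definable. A proper sequence fails to entail $\Phi_{\mathfrak C}$ iff its frame escapes or is solvable.*

The proof translates between models and labelings, and is given in Appendix A.

### 4.3 The Width of a Frame

An arbitrary frame need not encode a data word, since its individuals may be shared between time points in any way. We show that a data word can nevertheless be extracted from it.

**Definition 4.4 (Width).** The *graph* of a frame joins each time point $t$ to the individuals in $\mathsf{Ind}(t)$. Let $p_1$ be the first time point at distance greater than 4 from all frozen individuals. Let $p_{i+1}$ be the first time point at distance greater than 4 from all frozen individuals and from all time points $t\le p_i$. The *width* $N\ge0$ is the length of the resulting maximal sequence $p_1<\dots<p_N$.

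**Lemma 4.5.** *Every vertex of the graph is within distance $4N+5$ of a frozen individual or of some $p_i$.*

*Proof.* Every time point before $p_i$ is within distance 4 of a frozen individual or, if $i>1$, of a time point $t\le p_{i-1}$. By induction, all time points up to $p_i$ are within distance $4i$ of a frozen individual or of one of $p_1,\dots,p_i$. Since $p_{N+1}$ does not exist, the same argument gives the bound $4N+4$ for all time points. Each individual is adjacent to a time point. $\square$

**Lemma 4.6.** *Consider a frame on $[0,n]$ in which every individual has a permitted value. If $T(k)>n$ and $N>2^{k+3}$, then the frame escapes.*

*Proof.* For $\theta\in[1,N-1]$, call a time point *$\theta$-late* if all its individuals are free and none of them occurs at a time point $t\le p_\theta$. Definition 4.4 gives the following.

$(*)$ If $\theta<\theta'\le N$, then $p_{\theta'}$ and all time points that share an individual with it are $\theta$-late.

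Indeed, such a time point is at distance at most 2 from $p_{\theta'}$. If it were not $\theta$-late, then $p_{\theta'}$ would be within distance 3 of a frozen individual or within distance 4 of a time point $t\le p_\theta$.

We turn the sequence of heads into a data word $w$. Let $f(u)$ be the least $\theta\in[1,N-1]$ such that $\mathsf{Bl}(u,f)$ has no $\theta$-late point, and let $f(u)=N$ if there is no such $\theta$. For all $\theta\in[1,N-1]$, we obtain:

1. If $f(u)>\theta$, then $\mathsf{Bl}(u,f)$ has a $\theta$-late point.
2. If $f(u)<\theta$, then no point of $\mathsf{Bl}(u,f)$ shares an individual with $p_\theta$, because such a point would be $f(u)$-late by $(*)$.

We have $|w|\le n+1\le T(k)$. By Lemma 3.2, $w$ violates $\chi_{\mathfrak C}$ for some thresholds $\theta_1,\dots,\theta_6\in[1,2^{k+3}]\subseteq[1,N-1]$. Put $s_j=p_{\theta_j}$, which preserves the order of the thresholds, and consider the canonical labeling for $\bar s$.

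By (F1), no flag $\mathsf{off}_i$ is removed from it. By (F2), no flag is removed from a free individual. Hence:

- $\mathsf{on}_j$ holds at $s_j$, whose individuals are free;
- $\mathsf{off}_j$ holds at all points that share no individual with $s_j$;
- $\mathsf{off}_{6+j}$ holds at all $t\le s_j$;
- $\mathsf{on}_{6+j}$ holds at all $\theta_j$-late points, including $p_N$.

By Items 1 and 2, whenever a strict comparison of a field with some $\theta_j$ is true in $w$, so is its replacement in $\mathsf{Viol}$. These comparisons occur only positively in $\neg\chi_{\mathfrak C}$. Therefore $\mathsf{Viol}(\bar s)$ holds, and so does $\mathsf{Esc}(\bar s)$. $\square$

### 4.4 Upper and Lower Bounds

We can now describe the complexity of $\Phi_{\mathfrak C}$ in terms of the clock. A 3-CNF is a set of clauses with three literals each, where literals may be repeated.

**Theorem 4.7.** *Let $\mathcal O\in\{\mathcal O_{\mathrm{krom}},\mathcal O_{\mathrm{el}}\}$, and let $\mathfrak C$ be a clock.*

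1. *If $T(k)=\infty$ for some $k$, then $(\mathcal O,\Phi_{\mathfrak C})$ is FO rewritable.*
2. *From $\mathfrak A=(\mathcal A_t)_{0\le t\le n}$, one can compute in polynomial time a 3-CNF that is unsatisfiable iff $\mathfrak A\in\mathsf{Ent}(\mathcal O,\Phi_{\mathfrak C})$. It has at most $2^{k+3}$ variables for every $k$ with $T(k)>n$.*
3. *Let $T(d)<\infty$. From a 3-CNF $\varphi$ with at most $2^d$ variables, one can compute a sequence that belongs to $\mathsf{Ent}(\mathcal O,\Phi_{\mathfrak C})$ iff $\varphi$ is unsatisfiable. The time needed is polynomial in $2^d+T(d)$, and the sequence has only positive assertions.*

*Proof.* By Lemma 4.3, it suffices to consider frames. A value labeling that satisfies $\mathsf{Sol}$ gives every individual exactly one value, and this value is constant on each connected component of the graph.

*Item 1.* In a solvable frame, every individual has a permitted value. By Lemma 4.6, the query is thus not entailed iff the frame escapes or is solvable and has width at most $2^{k+3}$. Escaping is FO definable by Lemma 4.2. For each fixed $N$, the property of having width $N$ and the points $p_1,\dots,p_N$ are FO definable as well. It remains to define solvability on frames of width $N$.

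For $I\subseteq[1,N]$, consider the following FO-definable assignment. An individual receives $\mathsf{val}_1$ if it is within distance $4N+5$ of some $p_i$ with $i\in I$, or of a frozen individual for which $\mathsf{val}_0$ is not permitted. All other individuals receive $\mathsf{val}_0$.

By Lemma 4.5, every value labeling that satisfies $\mathsf{Sol}$ is of this form: let $I$ consist of those $i$ for which $p_i$ has an individual labeled $\mathsf{val}_1$. Solvability is therefore a finite disjunction, over all $I$, of the FO statement that this assignment uses only permitted labels and satisfies $\mathsf{Sol}$.

*Item 2.* We test in polynomial time whether the sequence is improper, whether its frame escapes, and whether some individual has no permitted value. In each of these cases the answer is known, and we output a trivial formula.

Otherwise, Lemma 4.6 gives $N\le2^{k+3}$ for every $k$ with $T(k)>n$, and we have to express solvability. A frozen individual determines the value of its component. If two of them disagree, the frame is not solvable. By Lemma 4.5, there are at most $N$ components without a frozen individual, and we introduce one variable for each.

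Every statement $\mathsf{val}_b(t)$ now becomes a literal or a constant. It is true if $\mathsf{Ind}(t)$ is empty. Each time point with the letter $\mathsf{clause}$ thus contributes a disjunction of at most three literals. Simplifying constants and removing duplicate clauses yields the required 3-CNF.

*Item 3.* Let $m=2^d$, let $x_1,\dots,x_m$ be the variables, and let $w$ be the word from Lemma 3.3. We build a frame with free individuals $a_1,\dots,a_m$ and exactly one individual per time point. It has three consecutive parts.

- First come $m$ points with the letter $\mathsf{pad}$ and the individuals $a_1,\dots,a_m$.
- Each record $u$ of $w$ then contributes a head with the letter of $u$ and the individual $a_1$. For each field $f$, this head is followed by $f(u)$ points with the letter $f$ and the individuals $a_1,\dots,a_{f(u)}$.
- Each of the $(2m)^3$ possible clauses contributes four points. The first has the individual $a_1$. Its letter is $\mathsf{clause}$ if the clause belongs to $\varphi$, and $\mathsf{pad}$ otherwise. The other three represent the literals: $x_i$ by $(\mathsf{lit}_1,a_i)$ and $\neg x_i$ by $(\mathsf{lit}_0,a_i)$.

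A point with letter $\sigma$ and individual $a$ is represented by the ABox $\{P_\sigma(a),L(a)\}$ or $\{P_\sigma(a),R(a,c)\}$, depending on the ontology. The resulting sequence is proper, and its frame is solvable iff $\varphi$ is satisfiable.

Suppose that the frame escapes. By Lemma 4.2, some canonical labeling satisfies $\mathsf{Esc}(\bar s)$. The conjunct $\exists t.\,\mathsf{on}_{6+j}(t)$ requires an individual that does not occur up to $s_j$. Hence $s_j$ lies in the first part, and its individual is $a_{\theta_j}$ for $\theta_j=s_j+1\in[1,m]$.

At a point with individual $a_i$, the flag $\mathsf{off}_j$ holds iff $i\ne\theta_j$, and $\mathsf{on}_{6+j}$ holds iff $i>\theta_j$. The replacements in $\mathsf{Viol}$ are thus equivalent to the original comparisons in $w$. It follows that $w$ violates $\chi_{\mathfrak C}(\bar\theta)$, contrary to Lemma 3.3. $\square$

In particular, Item 2 shows that $\mathsf{Ent}(\mathcal O,\Phi_{\mathfrak C})$ is always in coNP.

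## 5 First-Order Rewritability

We first use a clock that either runs in polynomial time or eventually fails to halt.

**Theorem 5.1.** *Let $\mathcal O\in\{\mathcal O_{\mathrm{krom}},\mathcal O_{\mathrm{el}}\}$. From a Turing machine $M$, one can compute a TCQ $\Phi_M$ with the following properties.*

- *If $M$ halts on the empty input, then $(\mathcal O,\Phi_M)$ is FO rewritable.*
- *Otherwise, $\mathsf{Ent}(\mathcal O,\Phi_M)$ is coNP-complete and not in non-uniform $\mathrm{AC}^0$.*

*Proof.* On $k^2$ cells, let $\mathfrak C$ compute $k$ and simulate $M$ for $k$ steps. If $M$ has halted by then, $\mathfrak C$ loops forever. Otherwise, it halts. Put $\Phi_M=\Phi_{\mathfrak C}$.

If $M$ halts, then $T(k)=\infty$ for some $k$, and Theorem 4.7(1) applies. If it does not, then $T$ is polynomially bounded, and Theorem 4.7(3) is a polynomial reduction from unsatisfiability of 3-CNFs.

For fixed $d$, each bit of the truth tables produced by this reduction is constant or depends only on the presence of one clause. Given bits $y_1,\dots,y_r$, form a 3-CNF that expresses $\neg x_0$, $x_r$, and $x_i=x_{i-1}\oplus y_i$ for all $i$. It is satisfiable iff the parity of the $y_i$ is odd, and the presence of each clause depends on at most one $y_i$. Thus parity reduces to $\mathsf{Ent}(\mathcal O,\Phi_M)$ by projections of polynomial size. The claim follows because parity is not in $\mathrm{AC}^0$ [13]. $\square$

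**Corollary 5.2.** *For each of the two ontologies, it is undecidable whether a given TCQ is FO rewritable, and whether its entailment problem is in $\mathrm{AC}^0$. If $\mathrm P\ne\mathrm{NP}$, the same holds for coNP-hardness and for membership in each of ALogTime, L, NL, and P.*

Adding numerical built-in predicates to the rewritings does not restore decidability, since such rewritings still define problems in non-uniform $\mathrm{AC}^0$.

For $\mathcal O_{\mathrm{krom}}$, our TCQs use neither roles nor individual names. In this fragment, the undecidability of rewritability cannot be attributed to that of containment.

**Proposition 5.3.** *Given a role-free $\textit{DL-Lite}_{krom}$ ontology $\mathcal O$ and TCQs $\Phi_1,\Phi_2$ without roles and individual names, it is decidable whether every ABox sequence over their concept names that entails $\Phi_1$ w.r.t. $\mathcal O$ also entails $\Phi_2$. This holds also with rigid concept names.*

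The proof is in Appendix B.

## 6 Data Complexity

Clocks that always halt, but slowly, produce queries between the two cases of Theorem 5.1.

**Theorem 6.1.** *Let $\mathcal O\in\{\mathcal O_{\mathrm{krom}},\mathcal O_{\mathrm{el}}\}$. If $\mathrm P\ne\mathrm{NP}$, there is a TCQ $\Phi$ such that $\mathsf{Ent}(\mathcal O,\Phi)$ is in coNP, is not in P, and is not coNP-hard, even under polynomial-time Turing reductions.*

*Proof.* Let $M_1,M_2,\dots$ be an effective enumeration of the deterministic Turing machines in which each machine occurs infinitely often. Consider a machine $\mathfrak D$ that works in stages $i=1,2,\dots$. In stage $i$, it writes down all 3-CNFs $\varphi$ in order of length. For each one, it runs $M_i$ for $(|\varphi|+2)^{i^2}$ steps and decides satisfiability by exhaustive search. The stage ends as soon as $M_i$ fails to deliver the correct answer in time.

Let $H(k)$ be the stage to which the $k$-th step of $\mathfrak D$ belongs. Then $H$ is non-decreasing and $1\le H(k)\le k$. Since $\mathrm P\ne\mathrm{NP}$, every stage ends, and so $H$ is unbounded.

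On $k^2$ cells, let $\mathfrak C$ compute $H(k)$ and then run a binary counter with $kH(k)$ bits through all its values. This gives
$$2^{kH(k)}\le T(k)\le2^{O(kH(k))}.$$
Let $E=\mathsf{Ent}(\mathcal O,\Phi_{\mathfrak C})$, which is in coNP.

Suppose that $E\in\mathrm P$. Apply Theorem 4.7(3) with $d=\lceil\log\ell\rceil$ to formulas of length $\ell\ge2$. This yields a machine that decides 3-SAT in time $(\ell+2)^{eH(\ell)}$, for a constant $e$. Choose $i\ge e$ such that $M_i$ is this machine, and let $\varphi$ be the formula that ends stage $i$. By then, $\mathfrak D$ has written $\varphi$ and hence taken at least $|\varphi|$ steps, so $H(|\varphi|)\le i$. But then $M_i$ decides $\varphi$ correctly within $(|\varphi|+2)^{i^2}$ steps, a contradiction.

Suppose now that $E$ is coNP-hard under Turing reductions. Then 3-SAT can be decided in time $\ell^e$ with an oracle for $E$, for some constant $e$ and all large $\ell$. Put $k=\lceil\frac18\log\ell\rceil$. Since $H$ is unbounded, we have $T(k)\ge\ell^{H(k)/8}>\ell^e$ for all large $\ell$.

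By Theorem 4.7(2), each oracle query can then be converted in polynomial time into a 3-CNF with at most $16\ell^{1/8}$ variables. Its length is $O(\ell^{3/8}\log\ell)$, which is at most $\sqrt\ell$ for large $\ell$. We solve these formulas recursively, and use exhaustive search below a fixed length. The running time $t(\ell)$ on inputs of length at most $\ell$ satisfies $t(\ell)\le\ell^{e'}t(\sqrt\ell)$ for a constant $e'$. Hence $t(\ell)=O(\ell^{2e'})$, which contradicts $\mathrm P\ne\mathrm{NP}$. $\square$

Under a stronger assumption, no diagonalization is needed. The Exponential Time Hypothesis (ETH) [15] implies that 3-SAT with $m$ variables cannot be solved in time $2^{o(m)}$.

**Theorem 6.2.** *For each of the two ontologies, there is a TCQ whose entailment problem can be solved in time $2^{2^{O(\sqrt{\log z})}}$ on data of size $z$ but, assuming ETH, not in time $2^{2^{o(\sqrt{\log z})}}$.*

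*Proof.* Let the clock be a binary counter on its whole tape, so that $2^{k^2}\le T(k)\le2^{O(k^2)}$. For the upper bound, apply Theorem 4.7(2) with $k=\lfloor\sqrt{\log z}\rfloor+1$ and try all assignments.

For the lower bound, Theorem 4.7(3) maps a 3-CNF with $m$ variables to a sequence of size $z\le2^{O(\log^2m)}$, within the same time bound. A faster algorithm would therefore solve 3-SAT in time $2^{m^{o(1)}}$. $\square$

## 7 Conclusions

We have shown that rigid concept names make FO rewritability of TCQs undecidable in $\textit{DL-Lite}_{krom}$, in $\mathcal{EL}$, and in the logics that extend them. Unless $\mathrm P=\mathrm{NP}$, they also make tractability undecidable and destroy the P/coNP dichotomy. For the logics from $\textit{DL-Lite}_{krom}$ to $\mathcal{ALCHI}$, worst-case bounds do not reveal this change, since CQs and TCQs are both coNP-complete in data complexity [7].

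A system for these logics must therefore rely on sufficient conditions for rewritability, or restrict the query language. Our queries use negation and, through Kamp's theorem, nested temporal operators. We leave open whether rewritability is decidable when $\Diamond$ and $\Box$ are the only temporal operators. We also leave open whether every problem in coNP is polynomially equivalent to the entailment problem of a TCQ.

## A Proofs for Section 4

*Proof of Lemma 4.3.* For $\mathcal O_{\mathrm{krom}}$, a TKB is consistent iff no ABox contains an assertion together with its negation and no bit of an individual is fixed to both 0 and 1. For $\mathcal O_{\mathrm{el}}$, every TKB is consistent. Consistency, properness, the letters, the sets $\mathsf{Ind}(t)$, and the permitted labels are thus FO definable.

A consistent TKB has a model in which all flexible names are interpreted exactly as asserted. For $\mathcal O_{\mathrm{krom}}$, any completion of the fixed bits gives such a model. For $\mathcal O_{\mathrm{el}}$, we interpret $C_i$ by the individual names that have the mark $i$. In both cases, we take the set of all individual names as the domain and leave the flexible names empty after time $n$.

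Let $\mathfrak A$ be improper. If the TKB is inconsistent, it entails $\Phi_{\mathfrak C}$. If it is consistent and some ABox asserts no letter, then the model just described satisfies $\Psi$, so $\Phi_{\mathfrak C}$ is not entailed. In the remaining case, every ABox asserts a letter and some ABox asserts at least two. Then $\Psi$ fails in every model, and $\Phi_{\mathfrak C}$ is entailed. These three cases are FO definable.

Now let $\mathfrak A$ be proper.

($\Rightarrow$) Take a model that satisfies $\Psi$ at $n$. The first disjunct of $\Psi$ fails, so the letters of the model are exactly those of the frame. Give an individual $a$ the label $\kappa$ whenever $a\in\mathsf{Ind}(t)$ for some $t\le n$ at which the TCQ $\kappa$ is true.

These labels are permitted, and no two labels of one individual are opposite. For $\mathcal O_{\mathrm{krom}}$, this holds because the rigid bit vector of $a$ extends its fixed bits and has all the corresponding properties. For $\mathcal O_{\mathrm{el}}$, the label $\mathsf{off}_i$ implies that $a$ belongs to $C_i$, while $\mathsf{on}_i$ implies that it does not. The label $\mathsf{val}_b$ implies that $a$ belongs to $C_{13+b}$ and to no other $C_i$. Moreover, the mark $i$ implies membership in $C_i$.

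Whenever the TCQ $\kappa$ is true at $t$, the label $\kappa$ holds at $t$. Labels occur only positively in $\mathsf{Esc}$ and $\mathsf{Sol}$. Restricting the labeling to flags or to values thus shows that the frame escapes or is solvable.

($\Leftarrow$) Take a flag labeling that satisfies $\exists\bar s.\,\mathsf{Esc}(\bar s)$ or a value labeling that satisfies $\mathsf{Sol}$. By positivity, it suffices to find a model with the asserted letters in which every flag, respectively every value, that holds at $t$ is also true at $t$ as a TCQ.

For $\mathcal O_{\mathrm{krom}}$, flags with different indices concern disjoint pairs of bits, and a value labeling gives each individual at most one label. The fixed bits of each individual can therefore be completed such that all its labels are respected. The model described above is as required, since $L$ is interpreted at $t$ by $\mathsf{Ind}(t)$.

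For $\mathcal O_{\mathrm{el}}$ and a flag labeling, add $B_i(c)$ to $\mathcal A_t$ whenever $\mathsf{off}_i$ holds at $t$, and take the model described above for the extended sequence. A new mark $i$ arises only on individuals labeled $\mathsf{off}_i$. An individual labeled $\mathsf{on}_i$ thus has neither an old nor a new mark $i$. Hence $\mathsf{no}_i$ is true wherever $\mathsf{on}_i$ holds.

For a value labeling, add $B_{13+b}(c)$ to $\mathcal A_t$ whenever $\mathsf{val}_b$ holds at $t$. An individual labeled $\mathsf{val}_b$ then has no old or new mark other than $13+b$. Hence the TCQ $\mathsf{val}_b$ is true wherever the label holds. $\square$

## B Proofs for Section 5

*Proof of Proposition 5.3.* By splitting CQs into conjunctions, we may assume that each has a single variable. A *trace* is an infinite sequence of sets of concept names that satisfy $\mathcal O$ and agree on the rigid names. A *world sequence* $\omega=(\omega_t)_{t\ge0}$ is a sequence of sets of CQs from $\Phi_1$ and $\Phi_2$.

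A trace is *compatible* with $\omega$ if, at each $t$, it satisfies no CQ outside $\omega_t$. We call $\omega$ *realizable* if it has a compatible trace and, for every $t$, each CQ in $\omega_t$ is satisfied at $t$ by some compatible trace. A *column* is a sequence of $n+1$ sets of possibly negated concept names, and describes the assertions about one individual. It *suits* $\omega$ if some compatible trace satisfies it.

An ABox sequence fails to entail $\Phi_i$ iff there is a realizable $\omega$ that refutes $\Phi_i$ at $n$ and is suited by all its columns. For one direction, read $\omega$ off a countermodel. For the other, take infinitely many copies of each compatible trace as the domain.

We claim that containment fails iff there are $n$ and a realizable $\omega^2$ that refutes $\Phi_2$ at $n$ with the following property: for every realizable $\omega^1$ that refutes $\Phi_1$ at $n$, some column suits $\omega^2$ but not $\omega^1$. Necessity follows from the previous paragraph. For sufficiency, take the ABox sequence with one individual for each of the finitely many columns that suit $\omega^2$.

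This condition can be written effectively in monadic second-order logic over $(\mathbb N,<)$, whose theory is decidable [8]. $\square$

## References

1. S. Arora, B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.
2. A. Artale, A. Gnatenko, V. Ryzhikov, M. Zakharyaschev. On deciding the data complexity of answering linear monadic Datalog queries with LTL operators. *ICDT*, 2025. arXiv:2501.13762.
3. F. Baader, S. Borgwardt, M. Lippmann. Temporalizing ontology-based data access. *CADE*, 2013.
4. M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.* 39(4), 2014.
5. S. Borgwardt, M. Lippmann, V. Thost. Temporalizing rewritable query languages over knowledge bases. *J. Web Semantics* 33, 2015.
6. S. Borgwardt, V. Thost. Temporal query answering in the description logic $\mathcal{EL}$. *IJCAI*, 2015.
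7. S. Borgwardt, V. Thost. Temporal conjunctive query answering in the extended *DL-Lite* family. arXiv:2003.09508, 2020.
8. J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.
9. A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.
10. V. Diekert, P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, 2008.
11. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1), 1998.
12. C. Feier, A. Kuusisto, C. Lutz. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *Log. Methods Comput. Sci.* 15(2), 2019.
13. M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory* 17, 1984.
14. A. Hernich, C. Lutz, F. Papacchini, F. Wolter. Dichotomies in ontology-mediated querying with the guarded fragment. *PODS*, 2017.
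15. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62(2), 2001.
16. H. Kamp. *Tense Logic and the Theory of Linear Order.* PhD thesis, UCLA, 1968.
17. A. Kurucz, V. Ryzhikov, Y. Savateev, M. Zakharyaschev. Deciding FO-rewritability of regular languages and ontology-mediated queries in linear temporal logic. *J. Artif. Intell. Res.* 76, 2023.
18. R. E. Ladner. On the structure of polynomial time reducibility. *J. ACM* 22(1), 1975.
19. C. Lutz, F. Wolter. The data complexity of description logic ontologies. *Log. Methods Comput. Sci.* 13(4), 2017.
20. D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67(5), 2020.
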